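\documentclass{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dv}{div}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\title[Sharp work exponents for multilevel sampling]{Sharp Work Exponents for Multilevel Sampling of an Affine-Parametric Diffusion Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine, up to subpolynomial factors, the least work needed for an $L^2$ surrogate of the quantity of interest $\int u$ of an affine-parametric diffusion equation with unit source on $(0,1)^d$, $d\le3$.
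A method may query finite-precision Galerkin approximations of this quantity on a hierarchy of quasi-uniform meshes, adaptively and at random, and only the solves are charged.
The worst case is taken over coefficients with arbitrarily many parameters that satisfy an ellipticity condition with weights $m^\theta$ and a Lipschitz condition with weights $m^{\theta_1}$, $0\le\theta_1<\theta$.
For the unweighted Lipschitz condition of Eigel, Trunschke and Wrischnig and $\theta\ge1/d$, accuracy $\eps$ costs $\eps^{-(d\theta+2)/(2\theta+1)+o(1)}$.
Hence no such method reaches the finite element accuracy $h^2$ with a level-independent work overhead, however large $\theta$ is.
Bounded overhead is possible for $\theta_1>2/d-1/2$ and impossible below this threshold.
Below it, multilevel weighted sparse least squares has the optimal exponent if and only if $\theta-\theta_1\ge1/d$.
\end{abstract}

\maketitle

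\section{Introduction}

Under suitable assumptions, a multilevel method produces a surrogate of a parametric quantity of interest (QoI) for the price of a bounded number of solves on the finest mesh.
This work locates the limits of that principle for a model diffusion problem.
We construct coefficients whose influence on the QoI is high-dimensional but cannot be detected on any coarse mesh, and we show that the resulting lower bounds have the optimal exponents.

\subsection{Motivation}

Eigel, Trunschke and Wrischnig~\cite{ETW} measure a surrogate method by its \emph{work overhead}, the total cost of all solves divided by the cost of one solve on level $L$.
Under four abstract assumptions they obtain the accuracy $L2^{-\alpha L}$ with an overhead independent of $L$, whereas their upper bound for a single level is exponential in $L$.
They apply this to sparse tensor trains and to diffusion coefficients that are uniformly Lipschitz in space and satisfy a weighted ellipticity condition.
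Their verification concerns rates $\alpha<1$.
For weights $\rho_m=cm^\theta$, it needs $\theta>2$ to make the constants independent of the number of parameters.

For their test problem, with a constant source and the QoI $\int u$, the Galerkin error has the rate $\alpha=2$.
It is natural to ask whether a finer analysis or a better model class gives bounded overhead at this rate, at least for large $\theta$.
We show that the answer is negative and find the supremum of the rates that are possible.

\subsection{Related work and contributions}

Upper bounds on the work are known for multilevel collocation~\cite{TJWG}, multilevel least squares~\cite{HNTW} and multilevel compressed sensing~\cite{BRS}.
The last of these treats QoIs at the full Galerkin rate, assuming summability of the Lipschitz norms of the expansion functions.
Pointwise weighted conditions like ours were introduced in~\cite{BCM}, and with a second weight sequence for the gradients in~\cite{BCDS}.
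They lead there to weighted $\ell^2$ bounds for the solution, and thus to $n$-term rates below $\theta$.

The closest lower bounds known to us are of two kinds.
Those of~\cite{ADM} count samples for classes of holomorphic functions, without a spatial discretisation.
Those of~\cite{HS} establish optimal rates for multilevel parametric integration with a fixed number of parameters.
We are not aware of a published lower bound that matches the multilevel work for a diffusion problem with arbitrarily many parameters.

Our contributions, all in the setting of Section~\ref{sec:setting}, are the following.
\begin{enumerate}
\item \textbf{A lower bound for all sampling methods.}
We hide an arbitrary sign matrix in the second derivatives of the QoI without changing any coarse stiffness matrix.
Under the hypotheses of~\cite{ETW} and for $\theta\ge1/d$, this forces an overhead of $2^{(4-d)L/(2\theta+1)-o(L)}$ at the rate $\alpha=2$, for any model class and any sampling strategy.

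\item \textbf{Matching upper bounds.}
We obtain the exact work exponent for all $0\le\theta_1<\theta$, for general and for single-level methods.
In the situation of the first item, bounded overhead is possible for $\alpha<d(2\theta+1)/(d\theta+2)$ and impossible above this value.

\item \textbf{A threshold for sparse methods.}
Weighted sparse least squares on each level attains the optimal exponent if $\theta-\theta_1\ge1/d$.
If $\theta-\theta_1<1/d$ and $\theta_1<2/d-1/2$, every sparse multilevel method loses a power of the accuracy.
\end{enumerate}

The tools have earlier sources.
Packing and antipodal arguments are standard in information-based complexity, and our radial bumps are a linearised form of the neutral inclusions of~\cite{HaS}.
The upper bounds use weighted sparsity~\cite{RW}, Maurey's empirical method~\cite{Pi}, Bonami's tensorisation argument~\cite{Bo} and the small-ball idea~\cite{Me}.
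They also need weighted $\ell^1$ estimates for the Galerkin error, which we derive from the pointwise bound for the Ritz projection in~\cite{DRS}.
We claim no novelty for the underlying continuous estimates, which are akin to the weighted gradient bounds of~\cite{AMP}.

\section{Setting}\label{sec:setting}

Let $D=(0,1)^d$ with $d\in\{1,2,3\}$, let $V=H_0^1(D)$, and let $\mu$ be the uniform probability measure on $U=[-1,1]^M$.
For $a(x,y)=a_0(x)+\sum_{m=1}^My_ma_m(x)$, define $u(y)\in V$ and the QoI $g$ by
\begin{equation}\label{eq:pde}
\int_D a(y)\nabla u(y)\cdot\nabla v=\int_Dv\quad\text{for all }v\in V,
\qquad g(y):=\int_Du(y).
\end{equation}

Fix $0\le\theta_1<\theta$, $c_\rho>1$, $0<r<1\le R$ and $\Lambda>0$, and put $\gamma:=\theta-\theta_1$.
The class $\cA$ consists of all such coefficients, with any finite $M$ and Lipschitz functions $a_m$, for which
\begin{equation}\label{eq:class}
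r+c_\rho\sum_{m\ge1}m^\theta|a_m|\le a_0\le R
\qquad\text{and}\qquad
|\nabla a_0|+\sum_{m\ge1}m^{\theta_1}|\nabla a_m|\le\Lambda
\end{equation}
almost everywhere.
Up to the values of the constants, the first condition is the $\rho$-weighted ellipticity assumption of~\cite{ETW}, and the second one with $\theta_1=0$ is their Lipschitz assumption.

Let $\mathcal T_l$, $l\ge1$, be nested, conforming, shape-regular simplicial meshes whose elements have diameter $\asymp h_l:=2^{-l}$.
Let $V_l\subset V$ be the Lagrange spaces of a fixed degree $P\ge1$, and set $V_0:=\{0\}$.
Replacing $V$ by $V_l$ in~\eqref{eq:pde} defines $u_l$ and $g_l$.
We write $\Delta g_l:=g_l-g_{l-1}$.
As in~\cite{ETW}, one solve on level $l$ costs $\tau_l:=2^{dl}$, and nothing else is charged.

The norm of $L^2(\mu)$ is denoted by $\|\cdot\|$.
Constants in $\lesssim$ and $\asymp$ may depend on the fixed data above and on auxiliary exponents.
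They never depend on $M$, on $a\in\cA$, or on levels and sample sizes.

\begin{definition}
A \emph{method} knows $\cA$ and $M$, but not $a$.
It issues queries $(l,y)$ and receives $g_l(y)$, rounded to a multiple of $2^{-B}$.
Each query may depend on the earlier answers and on a random input.
The output is an arbitrary function $\tilde g\in L^2(\mu)$.
The method is \emph{$\eps$-accurate} if $\mathbb P(\|g-\tilde g\|\le\eps)\ge2/3$ for every $a\in\cA$, and its \emph{work} is the supremum of the total cost of its queries.
\begin{itemize}
\item It is \emph{single-level} if all queries use one level, fixed in advance.
\item It is \emph{sparse multilevel} if $\tilde g=\sum_l\tilde v_l$, where each $\tilde v_l$ is produced by its own method from a fixed number $n_l$ of queries of $g_l$ and $g_{l-1}$, and has at most $n_l$ non-zero Legendre coefficients.
\end{itemize}
The least work of an $\eps$-accurate general, single-level or sparse multilevel method is denoted by $W(\eps)$, $W^{\mathrm{SL}}(\eps)$ or $W^{\mathrm{sp}}(\eps)$, respectively.
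\end{definition}

The multilevel estimator of~\cite{ETW} with the sparse class $\cM^1$ is sparse multilevel.
The precision $B=B(\eps)$ is arbitrary subject to
\[
2\log_2(1/\eps)\le B\le\eps^{-o(1)}\qquad(\eps\to0).
\]
Exact function values are discussed in Remark~\ref{rem:exact}.

\section{Work estimates for general sampling methods}\label{sec:work}

We derive the results from four properties, which are proved in Section~\ref{sec:verify}.
Call $a\in\cA$ \emph{$k$-invisible} if, for all $l\le k$, the function $g_l$ is the same as for the coefficient $a\equiv1$.
For given $k$ we abbreviate
\[
A(N):=\min\{N^{-\theta},\,h_kN^{-\theta_1}\}.
\]
The first two properties hold for all $k\ge k_0$, with constants $k_0,c_1,c_2>0$ such that $c_1h_{k_0}^{-d}\ge1$.

\begin{enumerate}[label=\textbf{(B\arabic*)},ref=(B\arabic*)]
\item\label{B1}
Let $1\le N_1\le N_2$ be integers with $N_1\le c_1h_k^{-d}$, and let $n=N_1N_2$.
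There are $k$-invisible coefficients $a^S\in\cA$, depending affinely on $S\in[-1,1]^n$, whose QoIs satisfy
\[
\|g^S-g^{S'}\|\ge c_2A(N_1)A(N_2)\,n^{-1/2}
\qquad\text{whenever}\qquad|S-S'|_2\ge\sqrt n.
\]
\item\label{B2}
For every $N\ge2$ there is a $k$-invisible $a\in\cA$ such that at least $\binom N2$ non-constant Legendre polynomials have coefficients of size at least $c_2A(N)^2N^{-2}$ in the expansion of $g$.
\end{enumerate}

The other two describe what can be recovered on one level $l\ge1$, with probability at least $1-p$, for any $p\in(0,1)$.

\begin{enumerate}[resume*]
\item\label{B3}
Let $t\in[0,1]$, $0<s<\theta-t\gamma$ and $n\ge1$.
From $\asymp n\log^4(2n)\log(2/p)$ samples of $\Delta g_l$ (and at least $n$), weighted sparse least squares finds an $n$-term Legendre expansion with error
\[
\lesssim p^{-1/2}h_l^{2t}n^{-s-1/2}+2^{-B}.
\]
For $t=0$ the same holds with $g_l$ in place of $\Delta g_l$.
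Moreover, $\|g-g_l\|\lesssim h_l^2$.
\item\label{B4}
Let $\iota\in(0,1)$ and $n\ge h_l^{-d}$.
From $\lesssim n^{1+\iota}\log(2/p)$ samples, $\Delta g_l$ can be approximated with error
\[
\lesssim p^{-1/2}h_l^{1-\iota-d\gamma}n^{-\theta-1/2}+2^{-B}.
\]
\end{enumerate}

Property~\ref{B1} forces queries on fine levels.

\begin{lemma}\label{lem:count}
In the situation of~\ref{B1}, let $2\eps<c_2A(N_1)A(N_2)n^{-1/2}$.
If an $\eps$-accurate method makes at most $K$ queries on levels above $k$, then $K\ge1$ and $K\gtrsim n/B$.
\end{lemma}

\begin{proof}
By the Gilbert--Varshamov bound there is a set $\mathcal C\subset\{-1,1\}^n$ with $|\mathcal C|\ge e^{n/8}$ whose elements differ pairwise in at least $n/4$ places.
In particular, $|\mathcal C|\ge2$.
By~\ref{B1}, no function is within $\eps$ of two of the $g^S$, $S\in\mathcal C$.

Since $0\le g_l\lesssim1$, a query has $Q\lesssim2^B$ possible answers.
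On levels $l\le k$ the answer does not depend on $S$.
For a fixed random input, the method therefore has at most $Q^K$ different outputs on this family, and succeeds for at most $Q^K$ elements of $\mathcal C$.
Taking expectations gives $Q^K\ge\frac23|\mathcal C|\ge|\mathcal C|^{1/3}\ge e^{n/24}$.
\end{proof}

\subsection{Single-level approximation}

Two special cases of Lemma~\ref{lem:count} apply to every $\eps$-accurate method when $\eps$ is small.
\begin{enumerate}[label=(\alph*)]
\item\label{it:a}
The choice $N_1=N_2=1$ and $h_k\asymp\sqrt\eps$ shows that it needs a query of cost $\gtrsim\eps^{-d/2}$.
\item\label{it:b}
The choice $k=k_0$, $N_1=1$ and $N_2\asymp\eps^{-1/(\theta+1/2)}$ shows that it needs $\gtrsim\eps^{-1/(\theta+1/2)}/B$ queries.
\end{enumerate}

\begin{theorem}\label{thm:sl}
In the setting of Section~\ref{sec:setting},
$W^{\mathrm{SL}}(\eps)=\eps^{-d/2-1/(\theta+1/2)+o(1)}$.
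\end{theorem}

\begin{proof}
On a single level the bounds~\ref{it:a} and~\ref{it:b} multiply.
For the upper bound, take $h_l\asymp\sqrt\eps$ and apply~\ref{B3} to $g_l$ with $t=0$, $p=1/3$ and $s$ close to $\theta$.
\end{proof}

\subsection{Multi-level approximation}

For $\chi\in[1,2]$ define
\begin{equation}\label{eq:kappa}
\kappa(\chi):=\max\Big\{\frac d2,\ \frac1{\theta+1/2},\ \frac{\chi+d\gamma}{\chi(\theta_1+1/2)+2\gamma}\Big\},
\qquad
\chi_*:=\min\{2,\,1+d\gamma\}.
\end{equation}
For $\chi=2$ the last entry of the maximum equals $(2+d\gamma)/(2\theta+1)$.

\begin{theorem}\label{thm:ml}
In the setting of Section~\ref{sec:setting}, for all $0\le\theta_1<\theta$,
\[
W(\eps)=\eps^{-\kappa(\chi_*)+o(1)}
\qquad\text{and}\qquad
W^{\mathrm{sp}}(\eps)=\eps^{-\kappa(2)+o(1)}.
\]
If $\theta_1>2/d-1/2$, then $W(\eps)\asymp W^{\mathrm{sp}}(\eps)\asymp\eps^{-d/2}$.
\end{theorem}

\begin{proof}
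Put $x_\chi:=\gamma/(\chi(\theta_1+1/2)+2\gamma)\in(0,1/2)$.
The last entry of the maximum in~\eqref{eq:kappa} is then $(d+\chi/\gamma)x_\chi$.

\emph{Lower bound for all methods.}
The first two entries come from~\ref{it:a} and~\ref{it:b}.
For the third, let $h=h_k$ and choose
\[
N_2=\lfloor h^{-1/\gamma}\rfloor,\qquad N_1=\min\{N_2,\lfloor c_1h^{-d}\rfloor\}.
\]
Then $n\asymp h^{-\chi_*/\gamma}$ and $A(N_j)=hN_j^{-\theta_1}$.
The separation in~\ref{B1} is $c_2h^2n^{-\theta_1-1/2}\asymp h^{1/x_{\chi_*}}$, so Lemma~\ref{lem:count} applies with some $h\asymp\eps^{x_{\chi_*}}$.
It gives
\[
W(\eps)\gtrsim B^{-1}nh^{-d}\asymp B^{-1}\eps^{-(d+\chi_*/\gamma)x_{\chi_*}}.
\]

\emph{Lower bound for sparse methods.}
Let $N=\lfloor h^{-1/\gamma}\rfloor$.
Run the method with the same random input on the coefficient from~\ref{B2} and on $a\equiv1$, with the same $M$.
Both runs succeed with probability at least $1/3$.
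The terms $\tilde v_l$ with $l\le k$ agree in the two runs.
Hence the difference of the outputs has at most $2\sum_{l>k}n_l$ Legendre terms.
If both runs succeed, it approximates $g$, up to an additive constant, within $2\eps$.

If $2\sum_{l>k}n_l\le\frac12\binom N2$, this difference misses half of the coefficients in~\ref{B2}, so that
\[
\eps\gtrsim A(N)^2N^{-1}=h^2N^{-2\theta_1-1}\asymp h^{1/x_2}.
\]
A suitable $h\asymp\eps^{x_2}$ excludes this.
The work is then $\gtrsim N^2h^{-d}\asymp\eps^{-(d+2/\gamma)x_2}$.

\emph{Upper bounds.}
Let $\chi\in\{2,\chi_*\}$, fix a small $\iota>0$, and set
\[
E(h,n):=\min\{h^2n^{-\theta_1-1/2},\ h^{2-\chi}n^{-\theta-1/2}\}.
\]
We claim that $\lesssim n^{1+\iota}\log(2/p)$ samples determine $\Delta g_l$, with probability $1-p$, up to an error
\begin{equation}\label{eq:onelevel}
\lesssim p^{-1/2}(n/h_l)^\iota E(h_l,n)+2^{-B}.
\end{equation}
For the first term of the minimum, use~\ref{B3} with $t=1-\iota/2$ and $s\in(\theta_1,\theta-t\gamma)$.
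For the second term and $\chi=2$, use~\ref{B3} with $t=0$ and $s=\theta-\iota$.
For $\chi=1+d\gamma<2$, the second term is the smaller one only if $n^\gamma>h_l^{-\chi}$.
Then $n\ge h_l^{-d}$ and~\ref{B4} applies.
This proves~\eqref{eq:onelevel}, using only sparse estimators when $\chi=2$.

Let $\eps_1:=\eps^{1+\sqrt\iota}$.
Choose the least $L$ with $h_L^2\le\eps_1$ and, for $l\le L$, the least $n(l)\ge1$ with $E(h_l,n(l))\le\eps_1$.
Sum the estimators for $l=1,\dots,L$ with $p=1/(3L)$.
Since $n(l)/h_l\lesssim\eps_1^{-3}$, the total error is $\lesssim L^{3/2}\eps_1^{1-3\iota}+L2^{-B}$ with probability at least $2/3$.
This is below $\eps$ if first $\iota$ and then $\eps$ is small.

For $l<L$ write $h_l=\eps_1^x$ with $0<x<1/2$.
Then $n(l)\tau_l\lesssim\eps_1^{-F(x)}$, where
\[
F(x)=dx+\min\Big\{\frac{1-2x}{\theta_1+1/2},\ \frac{1-(2-\chi)x}{\theta+1/2}\Big\}.
\]
The function $F$ is piecewise linear with one kink, at $x_\chi$.
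Its values at $1/2$, $0$ and $x_\chi$ are the three entries in~\eqref{eq:kappa}.
Also $n(L)\tau_L\lesssim\eps_1^{-d/2}$.
The work is therefore $\lesssim L^2\eps_1^{-(1+\iota)\kappa(\chi)}$, and $\iota$ was arbitrarily small.

\emph{The case $\theta_1>2/d-1/2$.}
Choose $s\in(2/d-1/2,\theta_1)$ and $b\in(2/(s+1/2),d)$.
On level $l=L-j$ apply~\ref{B3} with $t=1$, $n=\lceil2^{bj}\rceil$ and $p=(j+1)^{-2}/5$.
With probability at least $2/3$ the error is
\[
\lesssim h_L^2\sum_{j\ge0}(j+1)2^{(2-b(s+1/2))j}+L2^{-B}\lesssim h_L^2+L2^{-B}.
\]
The work is $\lesssim\tau_L\sum_{j\ge0}(j+1)^52^{(b-d)j}\lesssim\tau_L$.
Take $h_L\asymp\sqrt\eps$ and compare with~\ref{it:a}.
\end{proof}

In the terminology of~\cite{ETW}, the smallest overhead at the rate $\alpha$ is $W(2^{-\alpha L})/\tau_L$.

\begin{corollary}\label{cor:overhead}
In the setting of Section~\ref{sec:setting} the following holds.
\begin{enumerate}[label=\textup{(\roman*)}]
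\item At the rate $\alpha=2$, the smallest overhead is bounded if $\theta_1>2/d-1/2$ and grows exponentially in $L$ if $\theta_1<2/d-1/2$.
\item If $\theta_1<2/d-1/2$, then $W$ and $W^{\mathrm{sp}}$ have the same exponent if and only if $\theta-\theta_1\ge1/d$.
\item Let $\theta_1=0$ and $\theta\ge1/d$.
The smallest overhead is bounded for $\alpha<\alpha_*$ and exponential for $\alpha>\alpha_*$, where $\alpha_*:=d(2\theta+1)/(d\theta+2)<2$.
At the rate $\alpha=2$,
\[
\frac{W(4^{-L})}{\tau_L}=2^{\frac{4-d}{2\theta+1}L+o(L)}
\qquad\text{and}\qquad
\frac{W^{\mathrm{SL}}(4^{-L})}{\tau_L}=2^{\frac{4}{2\theta+1}L+o(L)}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The last entry of the maximum in~\eqref{eq:kappa} is a weighted mean of $d/2$ and $1/(\theta_1+1/2)$.
Both weights are positive, and that of the second number increases strictly with $\chi$.
If $\theta_1<2/d-1/2$, this entry therefore exceeds $d/2$ and is strictly increasing in $\chi$.
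For $\chi=2$ it also exceeds $1/(\theta+1/2)$.
Together with Theorem~\ref{thm:ml}, this gives (i) and (ii).
In (iii) we have $\chi_*=2$ and $\kappa(2)=(d\theta+2)/(2\theta+1)$, and the last formula is Theorem~\ref{thm:sl}.
\end{proof}

\begin{remark}\label{rem:exact}
The argument based on~\ref{B2} does not use rounding.
For deterministic methods whose queries are fixed in advance, all lower bounds hold with exact values and without the factor $1/B$.

To see this, suppose that $K\le n/2$ in Lemma~\ref{lem:count}.
For a unit vector $\xi\in\mathbb R^{K+1}$, the polynomial $\Pi_\xi$ with coefficients $\xi$ has at most $K$ zeros.
By compactness there is $\delta>0$ such that, for every $\xi$, at least $n-K$ of the values $\Pi_\xi(1),\dots,\Pi_\xi(n)$ have modulus at least $\delta$.
Let $S(\xi)_j$ be $\Pi_\xi(j)/\delta$ clipped to $[-1,1]$.
The Borsuk--Ulam theorem gives $\xi$ such that $S(\xi)$ and $S(-\xi)=-S(\xi)$ produce the same answers.
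As $|2S(\xi)|_2\ge\sqrt n$, the method fails for one of them.
\end{remark}

\section{Invisible coefficients and level-wise recovery}\label{sec:verify}

\subsection{General definitions}

Let $L_\nu$, $\nu\in\mathbb N_0^M$, be the orthonormal Legendre polynomials, and let $\hat v_\nu$ be the coefficients of $v\in L^2(\mu)$.
Put $\omega_\nu:=\|L_\nu\|_{L^\infty}=\prod_m(2\nu_m+1)^{1/2}$.
For $s,\lambda>0$ define
\[
\sigma_m:=1+\lambda m^s,\qquad\sigma^\nu:=\prod_m\sigma_m^{\nu_m},\qquad\|v\|_\sigma:=\sum_\nu\sigma^\nu|\hat v_\nu|.
\]
For every fixed $j\ge0$ we have, uniformly in $M$,
\begin{equation}\label{eq:sigma}
\sum_\nu\omega_\nu^j(\sigma^\nu)^{-\beta}\lesssim1\quad(\beta>1/s),
\qquad\qquad
\omega_\nu\lesssim(\sigma^\nu)^\beta\quad(\beta>0).
\end{equation}
Indeed, the sum is a product of factors $1+O(\sigma_m^{-\beta})$.
Moreover, $\sup_i(2i+1)^{1/2}\sigma_m^{-\beta i}$ is finite, and equals $1$ once $\sigma_m^{2\beta}\ge3$.

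The upper bounds rest on the following regularity result, which is proved in Appendix~\ref{app:reg}.
We write $(y_{\le N},0)$ for the vector $y$ with all entries after the $N$th set to zero.

\begin{theorem}\label{thm:reg}
Let $t\in[0,1]$ and $0<s<\theta-t\gamma$.
There is $\lambda>0$ such that, for all $a\in\cA$ and $l\ge0$, the function $v=g-g_l$ satisfies $\|v\|_{L^\infty}\lesssim h_l^2$ and $\|v\|_\sigma\lesssim h_l^{2t}$.
Moreover, for every $N\ge1$ there are functions $w_m$ with
\begin{equation}\label{eq:split}
v(y)=v(y_{\le N},0)+\sum_{m>N}y_mw_m(y),
\qquad
\sum_{m>N}m^\theta\|w_m\|_\sigma\lesssim h_l^t,
\end{equation}
with a constant independent of $N$.
\end{theorem}

\subsection{Definition of the invisible coefficients}

Let $h=h_k$.
Each $T\in\mathcal T_k$ contains a ball of radius $c_0h$ around some point $x_T$, with a fixed $c_0>0$.
Choose a smooth radial function $\Psi_0\ne0$ with compact support in $\{|x|<c_0\}$.
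Put $\Psi:=\Delta^{P-1}\Psi_0$ and $\phi:=\Delta\Psi\neq0$, scaled so that $|\phi|,|\nabla\phi|\le1$.
Define
\[
\phi_T(x):=\phi\big((x-x_T)/h\big),\qquad\Psi_T(x):=h^2\Psi\big((x-x_T)/h\big).
\]

The bump $\phi_T$ is orthogonal to all polynomials of degree at most $2P-1$.
Hence
\begin{equation}\label{eq:invisible}
\int_D\phi_T\nabla v\cdot\nabla w=0\qquad\text{for all }v,w\in V_k.
\end{equation}
The continuous problem does respond to it.
Let $\Gamma$ be the orthogonal projection of $L^2(D)^d$ onto $\nabla V$.
For a constant vector $e$ we have $\Delta(e\cdot\nabla\Psi_T)=\dv(\phi_Te)$, and therefore
\begin{equation}\label{eq:local}
\Gamma(\phi_Te)=\nabla(e\cdot\nabla\Psi_T),
\qquad
\|\Gamma(\phi_Te)\|_{L^2(D)}^2=\frac{|e|^2}d\,h^d\|\phi\|_{L^2(\mathbb R^d)}^2.
\end{equation}
The second identity follows from Plancherel's theorem and radial symmetry.
Note that $\Gamma(\phi_Te)$ is supported in $T$.

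Let $u^*$ solve~\eqref{eq:pde} for $a\equiv1$.
It is smooth in $D$ and not constant, so there is a closed ball $D_0\subset D$ on which $|\nabla u^*|\asymp1$.
For large $k$, the number of elements contained in $D_0$ is $\asymp h^{-d}$, and we choose $c_1$ so that it is at least $c_1h^{-d}$.
Given $N_1\le c_1h^{-d}$, form disjoint groups $\mathcal G_1,\dots,\mathcal G_{N_1}$ of $\asymp h^{-d}/N_1$ such elements each, and put
\[
\psi_i:=\sum_{T\in\mathcal G_i}\phi_T,
\qquad
\psi_\xi:=\sum_i\xi_i\psi_i\quad(\xi\in\mathbb R^{N_1}).
\]
The $\psi_i$ have disjoint supports and satisfy $|\psi_i|\le1$ and $|\nabla\psi_i|\le1/h$.
For $\beta\in[-h,h]^{N_1}$, let $\Phi(\beta)$ be the QoI for the coefficient $1+\psi_\beta$.

\begin{lemma}\label{lem:hessian}
The Hessian of $\Phi$ has the form $\Phi''(\beta)=N_1^{-1}(\mathsf D+\mathsf E(\beta))$.
Here $\mathsf D$ is diagonal and independent of $\beta$, with diagonal entries at least $c_3>0$, and $\mathsf E(\beta)$ has spectral norm at most $\eta_k$.
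Neither $c_3$ nor $\eta_k$ depends on $N_1$ or $\beta$, the constant $c_3$ does not depend on $k$, and $\eta_k\to0$ as $k\to\infty$.
\end{lemma}

\begin{proof}
Let $b=1+\psi_\beta$, let $u$ be the corresponding solution, and let $\dot u$ be its derivative in the direction $\xi$.
Then $\int b\nabla\dot u\cdot\nabla v=-\int\psi_\xi\nabla u\cdot\nabla v$ for all $v\in V$.
Testing with $v=u$ gives $\Phi'(\beta)\xi=-\int\psi_\xi|\nabla u|^2$.
Differentiating again and testing with $v=\dot u$ yields
\[
\xi^\top\Phi''(\beta)\xi=2\int_D b|\nabla\dot u|^2
=2\sup_{0\ne v\in V}\frac{(\int\psi_\xi\nabla u\cdot\nabla v)^2}{\int b|\nabla v|^2}
=(2+O(h))\,\|\Gamma(\psi_\xi\nabla u)\|_{L^2(D)}^2.
\]

We have $|b-1|\le h\le1/2$ and $|\nabla b|\le1$.
Thus $\|\nabla(u-u^*)\|_{L^2(D)}\lesssim h$, and the interior Schauder estimate~\cite[Theorem~8.32, Corollary~8.36]{GT} bounds $\nabla u$ in $C^{0,1/2}(D_0)$ uniformly.
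Consequently, $\nabla u\to\nabla u^*$ uniformly on $D_0$ as $k\to\infty$, uniformly in $N_1$ and $\beta$.

Put $e_T:=\nabla u^*(x_T)$.
Since $\|\psi_\xi\|^2_{L^2(D)}\asymp|\xi|^2/N_1$, we obtain
\[
\Big\|\psi_\xi\nabla u-\sum_i\xi_i\sum_{T\in\mathcal G_i}\phi_Te_T\Big\|_{L^2(D)}=o(1)\,|\xi|\,N_1^{-1/2}.
\]
By~\eqref{eq:local}, the projection of the double sum has squared norm $(2N_1)^{-1}\sum_i\mathsf D_i\xi_i^2$, where
\[
\mathsf D_i:=\frac2d\,N_1h^d\|\phi\|_{L^2(\mathbb R^d)}^2\sum_{T\in\mathcal G_i}|e_T|^2\asymp1.
\]
Hence $\xi^\top(N_1\Phi''(\beta)-\mathsf D)\xi=o(1)|\xi|^2$.
The claim follows because this matrix is symmetric.
\end{proof}

We fix $k_0$ so large that $\eta_k\le c_3/12$ for all $k\ge k_0$.
We also fix $c_4\in(0,1/2]$ with $c_4(1+2^\theta)\le\min\{(1-r)/c_\rho,\Lambda\}$.

\subsection{Proof of properties~\ref{B1} and~\ref{B2}}

Let $\mathrm e_i$ denote the $i$th unit multi-index.
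For $i\ne j$, two integrations by parts give
\begin{equation}\label{eq:parts}
\hat g_{\mathrm e_i+\mathrm e_j}=\int_U\partial_i\partial_jg(y)\;\tfrac34(1-y_i^2)(1-y_j^2)\,\mathrm d\mu(y).
\end{equation}
The weight in this integral takes values in $[0,1]$ and has mean $1/3$.

For~\ref{B1}, view $S$ as an $N_1\times N_2$ matrix and write $y=(y',y'')\in[-1,1]^{N_1}\times[-1,1]^{N_2}$.
With $A_j:=c_4A(N_j)$, define
\[
a^S(\cdot,y):=1+\psi_{\beta(y)},
\qquad
\beta(y):=A_1y'+\frac{A_2}{N_2}Sy''\in[-h,h]^{N_1}.
\]
Because the $\psi_i$ have disjoint supports,
\[
\sum_mm^\theta|a_m|\le N_1^\theta A_1+(2N_2)^\theta A_2,
\qquad
\sum_mm^{\theta_1}|\nabla a_m|\le\frac{N_1^{\theta_1}A_1+(2N_2)^{\theta_1}A_2}h.
\]
Both bounds are at most $c_4(1+2^\theta)$, so $a^S\in\cA$.
By~\eqref{eq:invisible} and nestedness, $a^S$ is $k$-invisible.

By Lemma~\ref{lem:hessian}, the matrix of mixed derivatives of $g^S=\Phi\circ\beta$ with respect to $y'$ and $y''$ is $A_1A_2n^{-1}(\mathsf D+\mathsf E(\beta))S$.
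In the Frobenius norm, $|\mathsf E(\beta)S|_2\le\eta_k\sqrt n$.
Let $\mathsf G^S$ be the matrix of the Legendre coefficients of $g^S$ with indices $\mathrm e_i+\mathrm e_{N_1+j}$.
Formula~\eqref{eq:parts} and Jensen's inequality give
\[
\Big|\mathsf G^S-\frac{A_1A_2}{3n}\mathsf DS\Big|_2\le\eta_k\frac{A_1A_2}{\sqrt n}.
\]
For $|S-S'|_2\ge\sqrt n$, Bessel's inequality now yields
\[
\|g^S-g^{S'}\|\ge|\mathsf G^S-\mathsf G^{S'}|_2\ge\Big(\frac{c_3}3-2\eta_k\Big)\frac{A_1A_2}{\sqrt n}\ge\frac{c_3}6\,\frac{A_1A_2}{\sqrt n}.
\]
This is~\ref{B1} with $c_2=c_3c_4^2/6$.

For~\ref{B2}, take a single group and $a=1+c_4A(N)N^{-1}(y_1+\dots+y_N)\psi_1$.
As before, $a\in\cA$ is $k$-invisible.
Lemma~\ref{lem:hessian} gives $\partial_i\partial_jg\ge\frac12c_3c_4^2A(N)^2N^{-2}$ for $i<j\le N$, and~\eqref{eq:parts} proves the claim.
\qed

\subsection{Proof of property~\ref{B3}}

We first record the usual least squares argument.
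Let $\|\cdot\|_{\mathrm{emp}}$ be the empirical $L^2$ norm of independent points drawn from $\mu$.
Let $\tilde v$ be a least squares fit in a class $\cM$ to values of $v$ that carry errors of at most $2^{1-B}$, and fix $w^*\in\cM$.
Suppose that, with probability at least $1-p/2$,
\begin{equation}\label{eq:lowerrip}
\|w-w^*\|^2\le2\|w-w^*\|_{\mathrm{emp}}^2\qquad\text{for all }w\in\cM.
\end{equation}
Minimality gives $\|\tilde v-w^*\|_{\mathrm{emp}}\le2\|v-w^*\|_{\mathrm{emp}}+2^{2-B}$.
By Markov's inequality it follows that, with probability at least $1-p$,
\begin{equation}\label{eq:ls}
\|v-\tilde v\|\lesssim p^{-1/2}\|v-w^*\|+2^{-B}.
\end{equation}

Now apply Theorem~\ref{thm:reg} with an exponent $\tilde s\in(s,\theta-t\gamma)$.
It contains the bound for $\|g-g_l\|$.
It also gives $\|v\|_\sigma\le J$, with $J\asymp h_l^{2t}$, for $v=\Delta g_l$.
If $t=0$, the same holds for $v=g_l$, because $g_0=0$.

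Put $q=1/(1+s)$.
H\"older's inequality and~\eqref{eq:sigma} show that
\[
\sum_\nu\omega_\nu^{2-q}|\hat v_\nu|^q
\le J^q\Big(\sum_\nu\omega_\nu^{(2-q)/(1-q)}(\sigma^\nu)^{-1/s}\Big)^{1-q}\le(CJ)^q
\]
with some $C\ge1$.
Let $\zeta:=CJn^{-1/q}$, and let $w^*$ consist of the terms of $v$ with $|\hat v_\nu|>\zeta\omega_\nu$.
The squared weights $\omega_\nu^2$ of these terms sum to at most $\zeta^{-q}(CJ)^q=n$, and
\[
\|v-w^*\|^2\le\zeta^{2-q}(CJ)^q=(CJ)^2n^{-2s-1}.
\]
Since $|\hat v_\nu|\le J/\sigma^\nu$, all retained indices lie in $I:=\{\nu:\sigma^\nu\le n^{1+s}\}$.
By~\eqref{eq:sigma}, $|I|\lesssim n^{(1+s)/s}$.

Let $\cM$ be the set of expansions supported in $I$ whose squared weights sum to at most $n$.
This is the class $\cM^1_{\infty,n,\omega}$ of~\cite{ETW}, restricted to $I$, and its elements have at most $n$ terms.
By~\cite[Theorem~5.2]{RW}, a sample of size $C\max\{n\log^3(2n)\log(2|I|),\,n\log(2/p)\}$ ensures, with probability $1-p/2$, that $\|w\|_{\mathrm{emp}}^2\ge\frac12\|w\|^2$ for all expansions supported in $I$ whose squared weights sum to at most $2n$.
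This implies~\eqref{eq:lowerrip}, and~\eqref{eq:ls} proves~\ref{B3}.
\qed

\subsection{Proof of property~\ref{B4}}

A coarse mesh has few elements, so the dependence of $g_l$ on its first $N$ variables is described by $O(Nh_l^{-d})$ numbers.
This can be far less than the number of significant Legendre coefficients.
We use this observation to cover all possible level differences by a small finite model class.

Let $v=\Delta g_l$, $h=h_l$, $t=1-\iota$ and $s\in(\theta_1,\theta-t\gamma)$.
Put
\[
N:=\lfloor nh^d\rfloor\ge1,\qquad Z:=n^{\theta+4},\qquad E:=h^{t-d\gamma}n^{-\theta-1/2}.
\]
Since $h\ge1/n$, we have $n^2/Z\le E$.
Applying Theorem~\ref{thm:reg} on levels $l$ and $l-1$ shows that $\|v\|_\sigma\lesssim1$ and that~\eqref{eq:split} holds for this $v$.

\emph{Step 1: the first $N$ variables.}
The level-$l$ stiffness matrices of $a_0,\dots,a_N$ in the nodal basis have $\lesssim n$ possibly non-zero entries in total, each of size $\lesssim h^{d-2}\le n$.
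Rounding the entries to multiples of $1/Z$ divides the admissible coefficients into at most $\exp(Cn\log2n)$ cells.
For two coefficients $a,a'$ and $j\in\{l-1,l\}$,
\[
g_j^a-g_j^{a'}=\int_D(a'-a)\nabla u_j^a\cdot\nabla u_j^{a'}.
\]
Both solutions lie in $V_l$ and have nodal values $\lesssim h^{-d/2}\le\sqrt n$.
Within one cell, the functions $v(y_{\le N},0)$ therefore differ by $\lesssim n^2/Z\le E$.

\emph{Step 2: the remaining variables.}
The sum in~\eqref{eq:split} is a combination of the functions $y_mL_\nu$ with $m>N$, which have norm at most $1$.
Its coefficients $c_{m,\nu}$ satisfy $\sum m^\theta\sigma^\nu|c_{m,\nu}|\lesssim h^t$.
By~\eqref{eq:sigma}, the number of pairs $(m,\nu)$ with $m^s\sigma^\nu\le X$ is $\lesssim X^{(1+\iota/2)/s}$.
We distinguish three ranges.
\begin{itemize}
\item There are $\lesssim n^{1+\iota/2}$ pairs with $m^s\sigma^\nu\le n^s$.
Rounding their coefficients to multiples of $1/Z$ causes an error $\lesssim E$.
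\item The pairs with $m^s\sigma^\nu>Z$ contribute $\lesssim1/Z$ and are discarded.
\item The number of the remaining pairs is polynomial in $n$.
As $m>nh^d$ and $0<\theta-s<\gamma$, their coefficients have $\ell^1$ norm at most
\[
J:=Ch^t(nh^d)^{s-\theta}n^{-s}\le Ch^{t-d\gamma}n^{-\theta}.
\]
Their sum is thus the mean of a random function with values in $\{0,\pm Jy_mL_\nu\}$.
Some average of $n$ independent copies lies within $J/\sqrt n\lesssim E$ of this mean, and there are at most $\exp(Cn\log2n)$ such averages.
\end{itemize}

Together with Step~1, we obtain a finite set of functions, independent of $a$, that approximates every $v$ within $CE$.
Let $\cM$ be its image under the orthogonal projection onto $\mathcal P:=\operatorname{span}\{L_\nu:\sigma^\nu\le Z\}$.
This projection changes $v$ by $\lesssim1/Z$.
Hence every $v$ has some $w^*\in\cM$ with $\|v-w^*\|\lesssim E$, and $\log|\cM|\lesssim n^{1+\iota/2}\log2n$.

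\emph{Step 3: the sample size.}
We claim that every polynomial $w$ satisfies
\begin{equation}\label{eq:hyper}
\|w\|_{L^4(\mu)}^2\le\sum_\nu\omega_\nu^8\hat w_\nu^2.
\end{equation}
In one variable, put $z:=\|w-\hat w_0\|_{L^\infty}$.
Expanding the fourth power gives
\[
\int w^4\,\mathrm d\mu\le\hat w_0^4+6\hat w_0^2z^2+4|\hat w_0|z^3+z^4\le(\hat w_0^2+4z^2)^2.
\]
By the Cauchy--Schwarz inequality, $4z^2\le7\sum_{j\ge1}j^2(2j+1)\hat w_j^2\le\sum_{j\ge1}(2j+1)^4\hat w_j^2$.
In several variables write $w=\sum_jL_j(y_M)w^{(j)}$.
The univariate bound and Minkowski's inequality give $\|w\|_{L^4}^2\le\sum_j(2j+1)^4\|w^{(j)}\|_{L^4}^2$, and~\eqref{eq:hyper} follows by induction.

By~\eqref{eq:hyper} and~\eqref{eq:sigma}, all $w\in\mathcal P$ satisfy $\|w\|_{L^4}^4\lesssim n^{\iota/4}\|w\|^4$.
For a sample of size $n'$ and $0\ne w\in\mathcal P$, Chernoff's method with $e^{-x}\le1-x+x^2/2$, $x\ge0$, gives
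\[
\mathbb P\big(\|w\|_{\mathrm{emp}}^2<\tfrac12\|w\|^2\big)
\le\exp\Big(-\frac{n'\|w\|^4}{8\|w\|_{L^4}^4}\Big)\le\exp(-c\,n'n^{-\iota/4}).
\]
A union bound over $\cM-w^*$ establishes~\eqref{eq:lowerrip} with
\[
n'\asymp n^{\iota/4}\big(\log|\cM|+\log(2/p)\big)\lesssim n^{1+\iota}\log(2/p).
\]
Now~\eqref{eq:ls} proves~\ref{B4}.
\qed

\section{Examples and limitations}

The table lists the work exponents from Theorems~\ref{thm:sl} and~\ref{thm:ml}, next to the exponent $d/2$ of one solve with $h^2\asymp\eps$.
The first two rows satisfy the hypotheses of~\cite{ETW}.
In the third row the weighted gradient bound restores bounded overhead.
In the last row all four exponents differ.

\begin{center}
\begin{tabular}{ccc|cccc}
$d$&$\theta$&$\theta_1$&one solve&all methods&sparse multilevel&single-level\\\hline
$1$&$3$&$0$&$1/2$&$5/7$&$5/7$&$11/14$\\
$2$&$3$&$0$&$1$&$8/7$&$8/7$&$9/7$\\
$2$&$3$&$1$&$1$&$1$&$1$&$9/7$\\
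$1$&$1/2$&$0$&$1/2$&$8/7$&$5/4$&$3/2$
\end{tabular}
\end{center}

The lower bounds concern the worst case over $\cA$, and the hard coefficients, including their number of parameters, depend on $\eps$.
They do not contradict the conditional work estimate of~\cite{ETW} or experiments with one fixed coefficient.
They do not cover methods that inspect the coefficient or the whole discrete solution, or that refine meshes locally.
We also do not know whether Lemma~\ref{lem:count} holds for adaptive or randomised methods with exact values.
Exact adaptive nonlinear measurements can be very powerful~\cite{KNU}.

The upper bounds count solves only and use global least squares minimisers.
In particular, the estimator in~\ref{B4} searches an exponentially large class.
We leave open whether a practical low-rank format, such as the semi-sparse class $\cM^2$ of~\cite{ETW}, attains the exponent $\kappa(\chi_*)$ for $\theta-\theta_1<1/d$.

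\appendix

\section{Vector-valued finite element estimates}\label{app:vector}

For a finite family $F=(F_j)$ of functions or vector fields on $D$, put
\[
\|F\|_{(q)}:=\Big\|\Big(\sum_j|F_j|^q\Big)^{1/q}\Big\|_{L^2(D)}.
\]
Let $1<q<\infty$, with conjugate exponent $q'$.
Constants may depend on $q$, but not on the size of the family.
We use three known facts.

\begin{enumerate}[label=(F\arabic*)]
\item\label{F1}
If $\mathcal K$ is a positive linear operator on $L^2(D)$ and $|H_j|\le\mathcal K|F_j|$, then $\|H\|_{(q)}\le\|\mathcal K\|\,\|F\|_{(q)}$.
Indeed, $\sum_jc_j\mathcal K|F_j|\le\mathcal K(\sum_j|F_j|^q)^{1/q}$ for all $c\ge0$ in the unit ball of $\ell^{q'}$.

\item\label{F2}
The operators $\partial_i\partial_j\Delta^{-1}$ on the torus are bounded on $L^2(\ell^q)$ \cite[Chapter~5]{HNVW}.
By odd reflection, families $w_j\in V$ therefore satisfy $\|\nabla^2w\|_{(q)}\lesssim\|\Delta w\|_{(q)}$.
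Likewise, $\|\nabla w\|_{(q)}\lesssim\|F\|_{(q)}+\|H\|_{(q)}$ if $\Delta w_j=\dv F_j+H_j$.
Here $H_j$ is written as a divergence by integrating in $x_1$.

\item\label{F3}
On convex polytopes in dimension $2$ or $3$ with quasi-uniform meshes, the Ritz projection $R_l$ of the Laplacian satisfies $|\nabla R_lw|\lesssim\mathsf M(\nabla w)$, where $\mathsf M$ is the Hardy--Littlewood maximal operator~\cite[Theorem~3.1]{DRS}.
For $d=1$ this holds because $(R_lw)'$ is the element-wise $L^2$ projection of $w'$.
As $\mathsf M$ is bounded on $L^2(\ell^q)$ by~\cite{FS}, we have $\|\nabla R_lw\|_{(q)}\lesssim\|\nabla w\|_{(q)}$.
\end{enumerate}

\begin{lemma}\label{lem:vector}
Let $r\le b\le2R$ and $|\nabla b|\le\Lambda$, and let $I_l$ be the nodal interpolant, $l\ge1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $z_j\in V$ and $-\dv(b\nabla z_j)=H_j$, then $\|\nabla z\|_{(q)}+\|\nabla^2z\|_{(q)}\lesssim\|H\|_{(q)}$.
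\item If $z_j\in V\cap H^2(D)$, then $\|\nabla(z-I_lz)\|_{(q)}\lesssim h_l\|\nabla^2z\|_{(q)}$.
\item Let $X=V_l$ or $X=V$.
If $v_j\in X$ and $\int b\nabla v_j\cdot\nabla\varphi=\int F_j\cdot\nabla\varphi$ for all $\varphi\in X$, then $\|\nabla v\|_{(q)}\lesssim\|F\|_{(q)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The solution operator is positive by the maximum principle, so~\ref{F1} gives $\|z\|_{(q)}\lesssim\|H\|_{(q)}$.
Now apply~\ref{F2}, first to $\Delta(bz_j)=\dv(z_j\nabla b)-H_j$ and then to $\Delta z_j=-(H_j+\nabla b\cdot\nabla z_j)/b$.

(ii) On an element $T$, let $\tilde z_j$ be $z_j$ minus its averaged Taylor polynomial of degree one.
The remainder formula~\cite[Sections~4.1--4.3]{BS} gives
\[
|\nabla^i\tilde z_j(x)|\lesssim\int_T|x-x'|^{2-i-d}|\nabla^2z_j(x')|\,\mathrm dx',\qquad i=0,1.
\]
For $i=0$ this holds at every point of $\overline T$, because $d\le3$.
Furthermore,
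\[
|\nabla(z_j-I_lz_j)|\lesssim|\nabla\tilde z_j|+h_l^{-1}\sum_{x\text{ node of }T}|\tilde z_j(x)|\qquad\text{on }T.
\]
The kernel for $i=1$ has $L^1$ norm $\lesssim h_l$, and the kernel for $i=0$ has $L^2$ norm $\lesssim h_l^{2-d/2}$.
The right-hand side is therefore bounded by a positive operator of norm $\lesssim h_l$ applied to $|\nabla^2z_j|$, and~\ref{F1} applies.

(iii) Let $X=V_l$ and $w_j:=bv_j$.
Then $\int\nabla w_j\cdot\nabla\varphi=\int(F_j+v_j\nabla b)\cdot\nabla\varphi$ for $\varphi\in V_l$.
Thus $R_lw_j$ is also the Ritz projection of the solution of the Poisson problem with these data.
By~\ref{F2} and~\ref{F3}, $\|\nabla R_lw\|_{(q)}\lesssim\|F\|_{(q)}+\|v\|_{(q)}$.

On an element $T$ we have $w_j-I_lw_j=(1-I_l)((b-b_T)v_j)$, where $b_T$ is the mean of $b$ over $T$.
Inverse estimates bound the gradient of this function by $C|T|^{-1}\int_T|v_j|$.
By~\ref{F3} and~\ref{F1}, $\|\nabla(w-R_lw)\|_{(q)}\lesssim\|\nabla(w-I_lw)\|_{(q)}\lesssim\|v\|_{(q)}$.
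Hence
\begin{equation}\label{eq:garding}
\|\nabla v\|_{(q)}\lesssim\|F\|_{(q)}+\|v\|_{(q)}.
\end{equation}

We remove the last term by the duality argument of~\cite{Sch}.
For $\|H\|_{(q')}\le1$ and $z$ as in (i), parts (i) and (ii) with exponent $q'$ give
\[
\sum_j\int v_jH_j=\sum_j\int b\nabla v_j\cdot\nabla(z_j-I_lz_j)+\sum_j\int F_j\cdot\nabla I_lz_j
\lesssim h_l\|\nabla v\|_{(q)}+\|F\|_{(q)}.
\]
This bounds $\|v\|_{(q)}$, and~\eqref{eq:garding} proves the claim for all $l$ above a fixed level.

On the remaining levels, $\nabla v_j=\sum_i\nabla\varphi_i\int F_j\cdot\nabla\varphi_i$ for a basis $(\varphi_i)$ that is orthonormal in the energy inner product.
So~\ref{F1} applies with norm at most $\dim(V_l)/r$.
The case $X=V$ follows by letting $l\to\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:reg}}\label{app:reg}

Put $\pi_\nu:=\prod_mm^{\nu_m}$.
We bound Taylor coefficients at all real points and convert the result with the following lemma.
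The use of Rodrigues' formula for this purpose follows~\cite{BCM}.

\begin{lemma}\label{lem:convert}
Let $s>0$ and $K\ge1$.
Let finitely many functions $v_j$ be holomorphic on the polydisc of radius $c_\rho$ and satisfy
\begin{equation}\label{eq:taylor}
\sum_j\sum_{|\nu|=k}\pi_\nu^s\frac{|\partial^\nu v_j(y)|}{\nu!}\le JK^k\qquad\text{for all }y\in U,\ k\ge0.
\end{equation}
Then $\sum_j\|v_j\|_\sigma\le CJ$, where $\lambda>0$ and $C$ depend only on $s$, $K$ and $c_\rho$.
\end{lemma}

\begin{proof}
Let $m_0:=\lceil(4K)^{1/s}\rceil$.
Adding dummy variables if necessary, split $y=(y',y'')$ and $\nu=(\nu',\nu'')$ after the first $m_0$ entries.
Let $\delta:=\min\{1/(2K),c_\rho-1\}$, and let $\Omega\subset\mathbb C^{m_0}$ consist of the points whose coordinates have distance less than $\delta$ from $[-1,1]$.

For $z'\in\Omega$, a Taylor expansion in the first $m_0$ variables gives
\[
\sum_j\sum_{|\nu''|=k}\pi_{\nu''}^s\frac{|\partial^{\nu''}v_j(z',y'')|}{\nu''!}\le\sum_{i\ge0}\delta^iJK^{i+k}\le2JK^k.
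\]
Let $c_{j,\nu''}(z')$ be the Legendre coefficients of $v_j(z',\cdot)$.
Rodrigues' formula and the inequality $(2i+1)^{1/2}2^{-i}\le1$ bound $|c_{j,\nu''}(z')|$ by the mean of $|\partial^{\nu''}v_j(z',\cdot)|/\nu''!$.
With $b_{\nu''}:=(2K)^{-|\nu''|}\pi_{\nu''}^s$, we obtain
\[
\sum_{j,\nu''}b_{\nu''}|c_{j,\nu''}(z')|\le4J\qquad\text{on }\Omega.
\]

A holomorphic function bounded by $4J$ on $\Omega$ has Legendre coefficients of size at most $CJ\varrho^{-2|\nu'|}$, where $\varrho>1$ and $C$ depend only on $\delta$ and $m_0$.
This is the classical estimate on Bernstein ellipses, see~\cite{CD}.
For fixed $\nu'$, apply it to finite sums $\sum b_{\nu''}\epsilon_{j,\nu''}c_{j,\nu''}$ with suitable unimodular factors $\epsilon_{j,\nu''}$.
This yields
\[
\sum_{j,\nu''}b_{\nu''}|(\hat v_j)_{(\nu',\nu'')}|\le CJ\varrho^{-2|\nu'|}.
\]
Multiply by $\varrho^{|\nu'|}$ and sum over $\nu'$.
For $\lambda:=\min\{1/(4K),(\varrho-1)m_0^{-s}\}$ we have $\sigma_m\le\varrho$ if $m\le m_0$, and $\sigma_m\le m^s/(2K)$ otherwise.
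Hence $\sigma^\nu\le\varrho^{|\nu'|}b_{\nu''}$, which proves the lemma.
\end{proof}

We turn to Theorem~\ref{thm:reg}.
The functions $g$ and $g_l$ are holomorphic on the polydisc of radius $c_\rho$, since $\operatorname{Re}a\ge r$ there (see~\cite{CD}).
Fix $y\in U$ and write $b=a(\cdot,y)$ and $h=h_l$.
Let $T_\nu$ and $T_\nu^l$ be the Taylor coefficients of $u$ and $u_l$ at $y$, and let $E_\nu:=T_\nu-T_\nu^l$.
For $\nu\ne0$,
\begin{equation}\label{eq:recursion}
\int_D\Big(b\nabla T_\nu+\sum_ma_m\nabla T_{\nu-\mathrm e_m}\Big)\cdot\nabla\varphi=0\qquad\text{for all }\varphi\in V,
\end{equation}
where terms with a negative index vanish.
The same holds for $T^l_\nu$ and $\varphi\in V_l$.

Write $[F]_{k,s,q}:=\|(\pi_\nu^sF_\nu)_{|\nu|=k}\|_{(q)}$.
If functions $c_m$ satisfy $\sum_mm^s|c_m|\le C$ pointwise, then the triangle inequality in $\ell^q$ gives
\begin{equation}\label{eq:shift}
\Big[\sum_mc_mF_{\cdot-\mathrm e_m}\Big]_{k,s,q}\le C\,[F]_{k-1,s,q}.
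\end{equation}
Choose $q\in(1,2)$ with $(\theta-t\gamma-s)q'\ge2$.

\emph{Weight $\theta$.}
Induction on $k$, using~\eqref{eq:recursion}, \eqref{eq:shift} and Lemma~\ref{lem:vector}(iii), gives
\begin{equation}\label{eq:energy}
[\nabla T]_{k,\theta,q}+[\nabla T^l]_{k,\theta,q}\le C^{k+1}.
\end{equation}

\emph{Weight $\theta_1$.}
We have $-\dv(b\nabla T_0)=1$ and, for $\nu\ne0$,
\[
-\dv(b\nabla T_\nu)=\sum_m\big(a_m\Delta T_{\nu-\mathrm e_m}+\nabla a_m\cdot\nabla T_{\nu-\mathrm e_m}\big).
\]
Lemma~\ref{lem:vector}(i), \eqref{eq:shift} and both conditions in~\eqref{eq:class} give $[\nabla T]_{k,\theta_1,q}+[\nabla^2T]_{k,\theta_1,q}\le C^{k+1}$.
For $l\ge1$, the function $I_lT_\nu-T_\nu^l\in V_l$ solves the discrete problem of Lemma~\ref{lem:vector}(iii) with
\[
F_\nu=-b\nabla(T_\nu-I_lT_\nu)-\sum_ma_m\nabla E_{\nu-\mathrm e_m}.
\]
Parts (ii) and (iii) of that lemma yield $[\nabla E]_{k,\theta_1,q}\lesssim h[\nabla^2T]_{k,\theta_1,q}+[\nabla E]_{k-1,\theta_1,q}$, where the last term is absent for $k=0$.
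Therefore
\begin{equation}\label{eq:error}
[\nabla E]_{k,\theta_1,q}\le C^{k+1}h.
\end{equation}
For $l=0$ this already follows from~\eqref{eq:energy}.

\emph{Passage to $\ell^1$.}
H\"older's inequality between~\eqref{eq:energy} and~\eqref{eq:error} gives $[\nabla E]_{k,\theta-t\gamma,q}\le C^{k+1}h^t$.
We also have $\sum_{|\nu|=k}\pi_\nu^{-2}\le(\sum_mm^{-2})^k\le2^k$.
By the choice of $q$, a second application of H\"older's inequality shows that
\begin{equation}\label{eq:l1}
[\nabla E]_{k,s,1}\le C^{k+1}h^t,
\qquad
[\nabla T]_{k,s,1}+[\nabla T^l]_{k,s,1}\le C^{k+1}.
\end{equation}

\emph{Conclusion.}
Let $v=g-g_l$.
Galerkin orthogonality and differentiation of~\eqref{eq:pde} give
\[
v=\int_Da\,|\nabla(u-u_l)|^2,
\qquad
\partial_mv=-\int_Da_m\nabla(u-u_l)\cdot\nabla(u+u_l).
\]
The first identity and~\eqref{eq:error} with $k=0$ show that $|v|\lesssim h^2$.

Now expand both products by the Leibniz rule.
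Use $\pi_{\nu+\nu'}=\pi_\nu\pi_{\nu'}$, the pointwise bound $\sum_mm^\theta|a_m|\le R$, the Cauchy--Schwarz inequality in $L^2(D)$ and~\eqref{eq:l1}.
It follows that the single function $v$ satisfies~\eqref{eq:taylor} with $J\lesssim h^{2t}$, and that the family $(m^\theta\partial_mv)_m$ satisfies~\eqref{eq:taylor} with $J\lesssim h^t$.
In both cases $K\lesssim1$.

Finally, the identity in~\eqref{eq:split} holds with
\[
w_m(y):=\int_0^1(\partial_mv)(y_{\le N},\xi y_{>N})\,\mathrm d\xi.
\]
Since $|\partial^\nu w_m(y)|\le\int_0^1|(\partial^\nu\partial_mv)(y_{\le N},\xi y_{>N})|\,\mathrm d\xi$, the family $(m^\theta w_m)_{m>N}$ inherits~\eqref{eq:taylor} with $J\lesssim h^t$.
Lemma~\ref{lem:convert}, applied to $v$ and to this family, completes the proof.
\qed

\end{document}
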